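\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Dnull}{\underline{D}}
\newcommand{\LFM}[1]{f^{\textnormal{LFM}}_{#1}}

\title{Certifying Maximin Recommendations \\ with a Single Decision-Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Advice often has to be designed before anyone knows who will follow it.
For this problem, McLaughlin and Spiess propose a rule that learns from the mistakes of unassisted decision-makers, and their main theorem states that it is maximin optimal.
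In this article, we give a short saddle-point proof.
We exhibit one decision-maker, who complies at random, against whom the rule is a best response.
Two inequalities then show that the rule does at least as well against every other admissible decision-maker.
The worst case of a competing rule is never computed.
The argument also corrects the statement.
Let $\kappa$ bound the ratio of compliance on mistaken and on correct decisions from below, and let $\varepsilon$ be the minimum compliance on mistakes.
The theorem holds as stated when $\kappa\geq\varepsilon$, and it has a counterexample whenever $\kappa<\varepsilon$.
Running the rule with $\max\{\kappa,\varepsilon\}$ in place of $\kappa$ makes it maximin optimal for all parameter values.
\end{abstract}

\section{Introduction}

A recommendation is only useful through the decisions it changes.
For example, a firm that advises its managers on hiring gains when the advice overturns a bad call and loses when it overturns a good one.
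Records of past decisions can tell the firm how common the bad calls are, but not which calls its advice will overturn.
\citet{MS} respond to this gap by bounding compliance and maximizing the worst-case expected outcome.
Their Theorem~1 states that the solution is a threshold rule in the rate of past mistakes.

Their proof solves the maximin problem from the inside out.
It expands the loss of an arbitrary rule by type of error and bounds it in terms of compliance rates that themselves vary with the rule.
It then argues that the bound is tight, discards rules with terms of the wrong sign, replaces the remaining rates by their worst values, argues tightness again, and optimizes what is left.

This article replaces that nested optimization by the verification of one saddle point.
Consider a manager who follows advice with one fixed probability when she would have erred, follows it with another when she would have been right, and otherwise decides as she did before.
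Against her, the design problem is a pointwise comparison of three numbers, and learning from mistakes picks the largest.
This disposes of all competing rules at once.
Only the guarantee of the proposed rule remains to be checked, and the check is a single line.

In Section~\ref{sec:model}, we recall the model and its assumptions.
In Section~\ref{sec:result}, we state the theorem and explain the argument.
We cannot prove the original statement verbatim, because it is false when the compliance ratio $\kappa$ lies below the compliance floor $\varepsilon$.
We prove it unchanged for $\kappa\geq\varepsilon$, give a counterexample for every other pair of parameters, and find the maximin rule for those pairs as well.
One argument covers both regimes, with no added assumptions.
Appendix~\ref{sec:proofs} contains the complete proofs, which use no result from elsewhere.

Our work is closest to \citet{MS}, whose proof is the only earlier one we know of.\footnote{References to numbered items in that paper are to its November 2026 version.}
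The model, the rule, and the split of the gain into compliers and active decisions are theirs.
Their proof also applies the two compliance bounds that we use and arrives at the rates $\varepsilon$ and $\varepsilon/\kappa$.
In addition, their Section~5.5 writes the rule as the maximizer of a score, and the proof of their Proposition~2, under a different compliance assumption, works with the gain from reversing a decision and lets compliance be random.
Our contribution is to assemble these ingredients into one distribution that serves against all rules, and to correct the range of parameters.

The method belongs to statistical decision theory, where certifying a minimax rule by a least favorable distribution is classical \citep{Wald}.
Its nearest use for recommendations is by \citet[Theorem~3.2 and Remark~3.3]{GP}.
They show, for Markov decision processes, that adversarial adherence in an interval $[\theta,1]$ leads to the same optimal advice as adherence fixed at $\theta$.
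In the present problem, adherence may also depend on whether the human would have been wrong, which the designer does not see when giving advice.
Other robust approaches to recommendations and noncompliance include \citet{BGIJ}, \citet{Zhou}, and \citet{PLY}.

\section{A Model of Recommendations with Unknown Compliance}
\label{sec:model}

We work in the binary-outcome model of \citet[Section~5.2]{MS}.
We first describe what the designer knows and then what she assumes about the response to her advice.

\subsection{Baseline Decisions and Mistakes}

An instance has characteristics $X$, with values in any measurable space, and a latent label $Y^*\in\{0,1\}$.
A decision $d\in\{0,1\}$ yields the outcome $Y(d)=(Y^*-c)\,d$ for a cost $c\in(0,1)$.
In hiring, rejecting a good applicant forgoes $c_I=1-c$, and hiring a bad one costs $c_{II}=c$.
Without assistance, the human takes the decision $\Dnull$.
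The designer knows the \emph{baseline distribution} of $(Y^*,X,\Dnull)$.

Reversing the unassisted decision changes the outcome by
\[
    M=Y(1-\Dnull)-Y(\Dnull),
\]
and $\tilde M=\Ind[M>0]$ indicates a \emph{mistake}.
We write $M=M^+-M^-$ for the positive and negative parts.
Note that $M\in\{c_I,-c_{II}\}$ when $\Dnull=0$ and $M\in\{c_{II},-c_I\}$ when $\Dnull=1$.
Hence $\Dnull$ and $\tilde M$ determine $M$.

\subsection{Responses to Recommendations}

The designer picks $f$ from a class $\F$ of measurable rules and sends $R=f(X)\in\{0,\varnothing,1\}$, where $\varnothing$ means that she stays silent.
The human has potential decisions $D_f(r)\in\{0,1\}$, which may depend on the whole rule, and takes the decision $D_f(R)$.

\begin{asm}[Monotonicity]
\label{asm:mon}
Every $f\in\F$ has $D_f(0)\leq D_f(\varnothing)\leq D_f(1)$.
\end{asm}

\noindent Define the \emph{active decision} $A_f=D_f(\varnothing)$ and \emph{compliance} $C_f=D_f(1)-D_f(0)\in\{0,1\}$.
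If $C_f=1$, then $D_f(0)=0$ and $D_f(1)=1$.
If $C_f=0$, then all three potential decisions agree.
Thus
\begin{equation}
\label{eq:response}
    D_f(R)=
    \begin{cases}
        R & \text{if } C_f=1 \text{ and } R\neq\varnothing,\\
        A_f & \text{if } C_f=0 \text{ or } R=\varnothing.
    \end{cases}
\end{equation}
The other assumptions involve parameters $\kappa\geq0$ and $\varepsilon\in(0,1]$.
Each inequality is imposed whenever its conditioning events have positive probability.

\begin{asm}[Active decisions do no harm]
\label{asm:active}
Every $f\in\F$ has
\[
    \E[Y(A_f)-Y(\Dnull)\mid C_f=0\text{ or }R=\varnothing]\geq0.
\]
\end{asm}

\begin{asm}[Compliance ratio]
\label{asm:ratio}
Every $f\in\F$ has
\[
    \P(C_f=1\mid\tilde M=1,\Dnull,R)\geq\kappa\,\P(C_f=1\mid\tilde M=0,\Dnull,R).
\]
\end{asm}

\begin{asm}[Compliance floor]
\label{asm:floor}
Every $f\in\F$ has $\P(C_f=1\mid\tilde M=1,\Dnull,R)\geq\varepsilon$.
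\end{asm}

\noindent These are Assumptions 2, 4, 5, and 6 of \citet{MS}.
Let $\mathcal P$ collect the distributions of $(Y^*,X,\Dnull,(D_f(\cdot))_{f\in\F})$ that satisfy them and have the given baseline distribution.
Since $\E[Y(\Dnull)]$ is constant on $\mathcal P$, maximizing the worst-case expected outcome is the problem
\begin{equation}
\label{eq:maximin}
    \max_{f\in\F}\ \inf_{\P\in\mathcal P}\ G(f,\P),
    \qquad
    G(f,\P)=\E_{\P}\bigl[Y(D_f(f(X)))-Y(\Dnull)\bigr].
\end{equation}

\section{Learning from Mistakes as a Best Response}
\label{sec:result}

With the model in place, we state the rule and its optimality.
We then show why the original statement needs a correction and record what else the saddle point implies.

\subsection{The Rule and Its Score}

Write $h(x)=\P(\Dnull=1\mid X=x)$ and $m_d(x)=\P(\tilde M=1\mid\Dnull=d,X=x)$, taking any version with values in $[0,1]$.
For a weight $t\geq0$, we score a recommendation by the decisions it would reverse, counting benefits $t$ times and losses once:
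\begin{equation}
\label{eq:score}
    \Delta_t(r,x)=\E\bigl[(tM^+-M^-)\,\Ind[\Dnull=1-r]\bigm|X=x\bigr]
    \quad\text{for } r\in\{0,1\},
    \qquad
    \Delta_t(\varnothing,x)=0.
\end{equation}
Inserting the values of $M$ gives
\begin{align*}
    \Delta_t(0,x)&=\bigl((c_I+tc_{II})\,m_1(x)-c_I\bigr)\,h(x),
    \\
    \Delta_t(1,x)&=\bigl((tc_I+c_{II})\,m_0(x)-c_{II}\bigr)\,(1-h(x)).
\end{align*}
Algorithm~1 of \citet{MS} is the following rule with $t=\kappa$.

\begin{alg}[Learning from mistakes with weight $t$]
\label{alg:lfm}
At $x$, recommendation $0$ qualifies if $m_1(x)\geq c_I/(c_I+tc_{II})$, and recommendation $1$ qualifies if $m_0(x)\geq c_{II}/(tc_I+c_{II})$.
The rule $\LFM{t}$ sends a qualifying recommendation with the highest score $\Delta_t(r,x)$, and sends $\varnothing$ if neither qualifies.
\end{alg}

\noindent A recommendation has a non-negative score if it qualifies and a non-positive score if it does not.
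Therefore
\begin{equation}
\label{eq:argmax}
    \Delta_t(\LFM{t}(x),x)=\max_{r\in\{0,\varnothing,1\}}\Delta_t(r,x)\geq0,
\end{equation}
and this is the only property of the rule that we use.

\subsection{A Least Favorable Decision-Maker}

\begin{thm}[Maximin optimality]
\label{thm:main}
Let $\kappa\geq0$, $\varepsilon\in(0,1]$, and
\[
    \lambda=\max\{\kappa,\varepsilon\},
    \qquad
    v=\frac{\varepsilon}{\lambda}\,\E\Bigl[\max_{r\in\{0,\varnothing,1\}}\Delta_\lambda(r,X)\Bigr].
\]
If $\LFM{\lambda}\in\F$, then there is a $\P^*\in\mathcal P$ such that
\begin{equation}
\label{eq:saddle}
    G(f,\P^*)\leq v\leq G(\LFM{\lambda},\P)
    \qquad\text{for all } f\in\F \text{ and } \P\in\mathcal P.
\end{equation}
In particular, $\LFM{\lambda}$ solves \eqref{eq:maximin}, and its worst-case gain $v$ is attained at $\P^*$.
\end{thm}

\noindent For $\kappa\geq\varepsilon$, which includes every $\kappa\geq1$, we have $\lambda=\kappa$ and obtain Theorem~1 of \citet{MS}.

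The distribution $\P^*$ describes the manager from the introduction.
She complies with probability $\varepsilon$ on mistakes and with probability $\varepsilon/\lambda$ otherwise, whatever the rule.
Against her, the gain of any rule is its expected score times $\varepsilon/\lambda$, which gives the left half of \eqref{eq:saddle}.

For the right half, take the instances on which the rule sends a given recommendation that contradicts the unassisted decision.
Reversing all of them would bring a benefit $a$ and a loss $b$, and the rule is built so that $a\geq b/\lambda$.
If the human complies at rate $p$ on the mistakes and at rate $q$ on the rest, then $q\leq p/\lambda$ and $p\geq\varepsilon$, so the net gain is
\[
    pa-qb\ \geq\ p\,(a-b/\lambda)\ \geq\ \varepsilon\,(a-b/\lambda).
\]
The last expression is the net gain under $\P^*$.

\subsection{When the Floor Exceeds the Ratio}

The weight is $\lambda$ rather than $\kappa$ because compliance rates cannot exceed one.
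The floor alone gives $p\geq\varepsilon\geq\varepsilon q$, so a ratio bound with $\kappa<\varepsilon$ is redundant.
The original proof sets the rate on correct decisions to $\varepsilon/\kappa$, which is not a probability in this range.
The rule with weight $\kappa$ is then safe but can be too cautious.

\begin{prop}[The correction is necessary]
\label{prop:counter}
Let $0\leq\kappa<\varepsilon\leq1$.
If $\LFM{\kappa}\in\F$, then $G(\LFM{\kappa},\P)\geq0$ for all $\P\in\mathcal P$.
However, for $c=1/2$ and $\F$ the class of all rules, there is a baseline distribution for which $\LFM{\kappa}$ does not solve \eqref{eq:maximin}.
\end{prop}

\begin{exm}[Hiring]
Let $c=1/2$, $\varepsilon=1$, and $\kappa=1/4$.
All applicants look alike to the algorithm.
The unassisted manager hires half of them, and two thirds of her hires and of her rejections are mistakes.
Both thresholds of $\LFM{\kappa}$ equal $4/5$, so the rule stays silent and guarantees nothing.
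Now suppose the firm always recommends hiring.
Every wrongly rejected applicant is then hired, for a benefit of $\frac12\cdot\frac23\cdot\frac12=\frac16$.
At worst every rightly rejected applicant is hired too, for a loss of $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$.
This rule therefore guarantees a gain of $\frac1{12}$.
\end{exm}

The correction has little bearing on the experiment of \citet{MS}.
There, $c=1/2$, so a recommendation against decisions with mistake rate $m$ qualifies once $t\geq(1-m)/m$.
The rounded rates in their Table~6 are at most $0.58$, apart from one that equals one.
Their recommendations can thus change only if the assumed floor $\varepsilon$ is at least about $0.72$.

\subsection{Implications of the Saddle Point}

Because one distribution serves against all rules, the proof also identifies all solutions and shows that some natural further assumptions would not raise the guarantee.

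\begin{prop}[Uniqueness and stronger assumptions]
\label{prop:more}
Under the conditions of Theorem~\ref{thm:main}, a rule $f\in\F$ solves \eqref{eq:maximin} if and only if $f(X)$ maximizes $\Delta_\lambda(\cdot,X)$ almost surely.
The solutions and the value $v$ are unchanged if we additionally require any of the following: that $A_f=\Dnull$, that $(A_f,C_f)$ does not depend on $f$, or that Assumptions~\ref{asm:ratio} and~\ref{asm:floor} also hold given $X$.
\end{prop}

Finally, \eqref{eq:score} gives $\Delta_1(r,x)=\E[Y(r)-Y(\Dnull)\mid X=x]$ for $r\in\{0,1\}$.
So $\LFM{1}$ picks the best of deciding $0$, deciding $1$, and deferring to the human.
This recovers the equivalence with triage in Proposition~3 of \citet{MS}.

\section{Conclusion}

This article derives the maximin optimality of learning from mistakes from a single least favorable decision-maker.
Her two compliance rates, $\varepsilon$ and $\varepsilon/\max\{\kappa,\varepsilon\}$, account for the whole result.
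Their ratio sets the thresholds of the optimal rule, their level sets its guaranteed gain, and the requirement that both be probabilities marks the range in which the original statement holds.

\newpage
\appendix

\begin{center}
    \Large\textsc{Appendix}
\end{center}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f\in\F$, $\P\in\mathcal P$, and $r\in\{0,1\}$, let $B_r=\{f(X)=r,\ \Dnull=1-r\}$ and
\begin{align*}
    a_r&=\E[M^+\Ind_{B_r}], & p_r&=\P(C_f=1\mid\tilde M=1,B_r),\\
    b_r&=\E[M^-\Ind_{B_r}], & q_r&=\P(C_f=1\mid\tilde M=0,B_r),
\end{align*}
where a rate is set to zero if its conditioning event is null.
By \eqref{eq:score},
\begin{equation}
\label{eq:ab}
    \lambda a_r-b_r=\E\bigl[\Delta_\lambda(r,X)\,\Ind[f(X)=r]\bigr].
\end{equation}
The second case of \eqref{eq:response} contributes a non-negative amount to $G(f,\P)$ by Assumption~\ref{asm:active}.
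In the first case, the outcome changes by $M$ on $B_0\cup B_1$ and by zero elsewhere.
Since $\tilde M$ determines $M$ on each $B_r$,
\begin{equation}
\label{eq:gain}
    G(f,\P)\ \geq\ \sum_{r=0}^1\E[C_fM\Ind_{B_r}]\ =\ \sum_{r=0}^1(p_ra_r-q_rb_r),
    \qquad\text{with equality if } A_f=\Dnull.
\end{equation}

\emph{No rule guarantees more than $v$.}
Given $(Y^*,X,\Dnull)$, draw $C\in\{0,1\}$ with mean $\varepsilon$ if $\tilde M=1$ and mean $\varepsilon/\lambda\leq1$ if $\tilde M=0$.
For every $f$, set $D_f(\varnothing)=\Dnull$ and $D_f(r)=Cr+(1-C)\Dnull$ for $r\in\{0,1\}$, and call the resulting distribution $\P^*$.\footnote{\citet{MS} view potential decisions as functions of a private signal $U$, whose distribution their theorem leaves free. Here one can take $U=(Y^*,\Dnull,C)$.}
These responses are monotone, with $A_f=\Dnull$ and $C_f=C$.
As $R$ is a function of $X$, the two rates in Assumption~\ref{asm:ratio} are $\varepsilon$ and $\varepsilon/\lambda$, so $\lambda\geq\kappa$ gives $\P^*\in\mathcal P$.
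By \eqref{eq:gain} and \eqref{eq:ab}, every $f\in\F$ has
\begin{equation}
\label{eq:upper}
    G(f,\P^*)=\sum_{r=0}^1\varepsilon\,(a_r-b_r/\lambda)=\frac{\varepsilon}{\lambda}\,\E[\Delta_\lambda(f(X),X)]\leq v,
\end{equation}
with equality for $f=\LFM{\lambda}$ by \eqref{eq:argmax}.

\emph{Learning from mistakes guarantees $v$.}
Let $f=\LFM{\lambda}$ and $\P\in\mathcal P$.
Since $\Delta_\lambda(f(X),X)\geq0$, \eqref{eq:ab} gives $a_r\geq b_r/\lambda$.
If $a_r>0$, Assumptions~\ref{asm:ratio} and~\ref{asm:floor} give $p_r\geq\kappa q_r$ and $p_r\geq\varepsilon\geq\varepsilon q_r$.
Hence $q_r\leq p_r/\lambda$ and
\[
    p_ra_r-q_rb_r\ \geq\ p_r\,(a_r-b_r/\lambda)\ \geq\ \varepsilon\,(a_r-b_r/\lambda).
\]
If $a_r=0$, then $b_r=0$ and all three expressions vanish.
Summing over $r$ and using \eqref{eq:gain} and \eqref{eq:upper} yields $G(f,\P)\geq G(f,\P^*)=v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
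The last step above shows that $G(f,\P)\geq G(f,\P^*)\geq0$ for any $f\in\F$ with $\Delta_\lambda(f(X),X)\geq0$ almost surely.
This applies to $\LFM{\kappa}$ by \eqref{eq:argmax}, because $\Delta_\lambda\geq\Delta_\kappa$.

For the counterexample, pick $s\in(\kappa,\varepsilon)$.
Let $X$ be constant, let $\Dnull$ be a fair coin, and let $\P(Y^*\neq\Dnull\mid\Dnull)=1/(1+s)$.
With $c=1/2$, the scores are
\[
    \Delta_t(0,x)=\Delta_t(1,x)=\frac{t-s}{4(1+s)}.
\]
They are negative at $t=\kappa$, so $\LFM{\kappa}\equiv\varnothing$ and $G(\LFM{\kappa},\P^*)=0$.
But $\lambda=\varepsilon$, so by Theorem~\ref{thm:main} the rule $\LFM{\varepsilon}$ guarantees $v=(\varepsilon-s)/(4(1+s))>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
If $f(X)$ maximizes $\Delta_\lambda(\cdot,X)$ almost surely, then the proof of Theorem~\ref{thm:main} applies to $f$ in place of $\LFM{\lambda}$ and gives $G(f,\P)\geq G(f,\P^*)=v$ for all $\P\in\mathcal P$.
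Otherwise, \eqref{eq:upper} gives $G(f,\P^*)<v$.
These two facts determine the solutions and the value over any subset of $\mathcal P$ that contains $\P^*$, and $\P^*$ meets all three additional requirements by construction.
\end{proof}

\end{document}
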